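# Arbitrary Inertia in Column $\ell_{2,0}$-Regularized Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract—**Column $\ell_{2,0}$ regularization selects the order of a nonnegative matrix factorization by removing factor columns. He and Gu proved whole-sequence convergence of two inertial methods for this model, iPALM and its scale-balanced variant, when the inertial parameters are small. They left open whether this restriction is needed. We show that both methods converge for every inertial sequence in $[0,1]$, including Nesterov's, if the step parameter is a running maximum of a fixed numerical multiple of the block Lipschitz constants. No restart or boundedness assumption is used. The support stabilizes, the iterates have finite length, and the usual Kurdyka–Łojasiewicz rates hold. We also show that, for iPALM, some condition on the step sizes is necessary. Under the original step rule it can remove and restore columns forever, both with Nesterov's weights and with any positive constant inertia.

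**Index Terms—**column sparsity, hard thresholding, inertial methods, nonnegative matrix factorization, scale balancing

## I. Introduction

Nonnegative matrix factorization (NMF) approximates $X\in\mathbb R_+^{n\times m}$ by a sum of nonnegative rank-one terms whose number is usually unknown. Building on [2], He and Gu [1] estimate this number by minimizing, over $U\in\mathbb R_+^{n\times r}$ and $V\in\mathbb R_+^{m\times r}$,
$$
\begin{aligned}
\Psi(U,V)&=F(U,V)+\lambda(\|U\|_{2,0}+\|V\|_{2,0}),\\
F(U,V)&=\tfrac12\|X-UV^\top\|_F^2+\tfrac\mu2(\|U\|_F^2+\|V\|_F^2).
\end{aligned}\tag{1}
$$
Here $\lambda,\mu>0$, and $\|\cdot\|_{2,0}$ counts nonzero columns. Their solvers include inertial proximal alternating linearized minimization (iPALM) and a scale-balanced variant (S-iPALM).

The main theorem of [1] gives convergence of the whole sequence when the inertial parameters $\beta_k$ are small. Let $\tau$ be the current block Lipschitz constant and $\bar\tau$ its supremum along the run. For the inverse step size $\gamma=\tau+\delta$, the condition for iPALM is
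$$
\sup_k\beta_k<\sqrt{\delta/(2\bar\tau+4\delta)},\tag{2}
$$
and the condition for S-iPALM is stricter. With $\delta=10^{-6}$ and $\bar\tau\ge1$, the bound is below $10^{-3}$. No choice of step sizes raises the bounds of [1] above $1/2$. The experiments there use Nesterov's weights, which tend to one, and the discrepancy is left for future research.

General results for nonconvex penalties meet the same barrier. Pock and Sabach [4] need inertia below $1/2$. For $\gamma=C\tau$, the bounds of Xu and Yin [5] and of TITAN [6] are $\frac{C-1}{2(C+1)}$ and $\frac{C-1}{2C}$, multiplied by the square root of a ratio of successive Lipschitz constants. Larger inertia is known to be admissible for convex penalties [7], or when it is safeguarded by restarts [6], [8], by an iterate-dependent cap [9], or by a support test [10]. Cohen and Leplat [11] prove subsequential convergence of a balanced method without inertia. These results do not cover unrestricted extrapolation combined with hard thresholding or balancing.

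This paper makes three contributions.

1. **Convergence for arbitrary inertia:** With a monotone step rule that the algorithms of [1] already permit, both methods converge for every sequence $\beta_k\in[0,1]$ (Theorem 1). The rule does not involve $\beta_k$. Its multiplier is $4$ for S-iPALM and $64$ for iPALM, and it may also be raised adaptively from $1$.

2. **Estimates for balancing and thresholding:** Both operations can increase the usual inertial energy. We bound the increase due to balancing by a telescoping inequality. We bound the increase due to thresholding by the dissipation over the whole period in which a column is nonzero.

3. **The original step rule:** For $\gamma=\tau+\delta$, iPALM can fail to converge with Nesterov's weights, and (2) is optimal up to an absolute factor (Theorem 2). For S-iPALM we enlarge the inertial range of [1] for all admissible step sizes (Proposition 5).

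Section II recalls the algorithms, and Section III studies balancing. Section IV gives the convergence theorem, Section V treats the original step rule, and Section VI concludes. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $[\cdot]_+$ is the entrywise positive part. We write $Z=(U,V)$, and $Z_j=(U_j,V_j)$ is the $j$th column pair. Subscripts $U$ and $V$ select the blocks of a pair. A pair $(u,v)$ is *balanced* if $\|u\|=\|v\|$. We set $\Psi=+\infty$ outside the nonnegative orthant.

## II. Preliminaries

**The Algorithms.** Start from any $Z^{-1},Z^0\ge0$. At iteration $k$, set
$$
D^k=Z^k-Z^{k-1},\qquad \widetilde Z^k=Z^k+\beta_kD^k,\qquad t_{i,k}=\sqrt{2\lambda/\gamma_{i,k}},
$$
where $\beta_k\in[0,1]$. The $U$ update is
$$
P^k=\widetilde U^k-\frac{\nabla_UF(\widetilde U^k,V^k)}{\gamma_{1,k}},\qquad
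\hat U^{k+1}_j=\begin{cases}[P_j^k]_+,&\|[P^k_j]_+\|>t_{1,k},\\0,&\text{otherwise.}\end{cases}\tag{3}
$$
The block $\hat V^{k+1}$ is obtained in the same way from $\widetilde V^k$, $\nabla_VF(\hat U^{k+1},\widetilde V^k)$ and $\gamma_{2,k}$. The step parameters always exceed the block Lipschitz constants
$$
\tau_{1,k}=\|V^k\|_2^2+\mu,\qquad \tau_{2,k}=\|\hat U^{k+1}\|_2^2+\mu .
$$

iPALM sets $Z^{k+1}=\hat Z^{k+1}$. S-iPALM rescales the two columns of each pair to the geometric mean of their norms, so the pair becomes zero if either column is zero. In both cases $F(Z^{k+1})\le F(\hat Z^{k+1})$. We put
$$
E^k=\hat Z^{k+1}-\widetilde Z^k,\qquad \mathcal R_k^2=\|D^k\|^2+\|E^k\|^2 .
$$
We say that *the supports stabilize* if $Z^k$ and $\hat Z^k$ have the same fixed set of nonzero columns for all large $k$.

**Stationarity.** The subdifferential $\partial\Psi(Z)$ is a product over the columns of $U$ and $V$. The factor of a zero column is the whole space. The factor of a nonzero column is the partial gradient of $F$ plus the normal cone of the orthant [1], [2]. A point is *P-stationary* if it is fixed by both updates with $\beta_k=0$, where ties in (3) may be resolved either way. Such a point is critical.

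At a critical point, complementary slackness gives
$$
\mu\|U_j\|^2=\langle X-UV^\top,U_jV_j^\top\rangle=\mu\|V_j\|^2,
$$
so every column pair is balanced.

**Kurdyka–Łojasiewicz (KL) Property.** The function $\Psi$ is proper, lower semicontinuous and semialgebraic. Hence every $\bar Z\ge0$ has an exponent $\theta\in[1/2,1)$ such that
$$
[\Psi(Z)-\Psi(\bar Z)]_+^\theta\le c\operatorname{dist}(0,\partial\Psi(Z))\tag{4}
$$
whenever $(Z,\Psi(Z))$ is near $(\bar Z,\Psi(\bar Z))$. By a finite cover, (4) holds uniformly near a compact set on which $\Psi$ is constant [3].

**One-Step Estimate.** Define
$$
\Delta_{1,k}=\frac{2[F(\hat U^{k+1},V^k)-F(Z^k)]}{\gamma_{1,k}},\qquad
\Delta_{2,k}=\frac{2[F(Z^{k+1})-F(\hat U^{k+1},V^k)]}{\gamma_{2,k}},
$$
$$
\begin{aligned}
T_{1,k}={}&\beta_k^2\|D_U^k\|^2-\|\hat U^{k+1}-U^k\|^2-\Big(1-\frac{\tau_{1,k}}{\gamma_{1,k}}\Big)\|E_U^k\|^2\\
&-\frac{\beta_k^2}{\gamma_{1,k}}\big(\|D_U^k(V^k)^\top\|^2+\mu\|D_U^k\|^2\big).
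\end{aligned}
$$
Define $T_{2,k}$ in the same way for the $V$ block, with $\hat U^{k+1}$ as the fixed factor. The next lemma is the standard estimate for convex blocks [7], with the curvature and thresholding terms retained.

**Lemma 1.** *For both algorithms,*
$$
\Delta_{1,k}\le T_{1,k}+2t_{1,k}\sum_{j:\,\hat U_j^{k+1}=0}\|U_j^k\|,\tag{5}
$$
*and likewise for $\Delta_{2,k}$. Moreover, $|T_{1,k}|+|T_{2,k}|\le3\mathcal R_k^2$.*

The proof is given in Appendix A. The sum in (5) vanishes once the supports have stabilized.

## III. Structural Properties of Scale Balancing

**Lemma 2.** *The supports of S-iPALM stabilize, and $\|D^{k+1}\|\le(1+\sqrt2)\|\hat Z^{k+1}-Z^k\|$ for all large $k$.*

The displacement bound comes from [1]. Its constant exceeds one, so it cannot handle inertia close to one. We need an estimate that uses the balance of two consecutive iterates. For nonzero nonnegative pairs $z,z^-$, let
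$$
\sigma(z,z^-)=\frac{[\langle z^--2z,z^-\rangle]_+}{\|z^-\|}.
$$
Then $\sigma(z,z^-)\le\|z-z^-\|$, because $\langle z,z^-\rangle\ge0$.

**Lemma 3 (Telescoping Bound for Balancing).** *Let $z^-$ and $z$ be nonzero, nonnegative, balanced pairs. Let $\hat z\ge0$ have two nonzero columns, and let $z^+$ be its balanced rescaling. Then*
$$
\|z^+-z\|^2-\|\hat z-z\|^2\le\tfrac34\Big(\|\hat z-2z+z^-\|^2-\sigma(z,z^-)^2+\sigma(z^+,z)^2\Big).\tag{6}
$$

Both lemmas are proved in Appendix B. Since $3/4<1$, the term $\|E^k\|^2$ in Lemma 1 can absorb the second difference in (6).

## IV. Global Convergence for Arbitrary Inertia

### A. Step Rule and Unified Criterion

Given $C\ge1$, $\delta>0$ and $\gamma_{2,-1}\ge0$, we choose
$$
\gamma_{1,k}=\max\{\gamma_{2,k-1},\,C\tau_{1,k}+\delta\},\qquad
\gamma_{2,k}=\max\{\gamma_{1,k},\,C\tau_{2,k}+\delta\}.\tag{7}
$$
The first proposition adapts the KL argument of [3], [12] and does not require (7).

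**Proposition 1.** *Suppose that the supports stabilize and that the $\gamma_{i,k}$ are bounded. Suppose also that there are $a,b>0$ and numbers $H_k$ such that, for all large $k$,*
$$
F(Z^k)\le H_k\le F(Z^k)+b\|D^k\|^2,\qquad H_k-H_{k+1}\ge a\mathcal R_k^2 .
$$
*Then the following hold.*

*(i) $\sum_k\|Z^{k+1}-Z^k\|<\infty$, and $Z^k$ converges to a P-stationary point $Z^*$.*

*(ii) For all large $k$, the matrices $U^k,V^k,U^*,V^*$ have the same column support.*

*(iii) Let $\theta$ be a KL exponent at $Z^*$. If $\theta=1/2$, the convergence is R-linear. Otherwise $\|Z^k-Z^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.*

**Proposition 2.** *Let the step parameters follow (7), and put $c_0=\min\{\mu,\delta/4\}$.*

*(i) If the partial sums of $\sum_k(\Delta_{1,k}+\Delta_{2,k})$ are bounded above, then the $\gamma_{i,k}$ are bounded.*

*(ii) Suppose that the supports stabilize and that, for all large $k$, some numbers $\mathcal K_k\in[0,\|D^k\|^2]$ satisfy*
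$$
T_{1,k}+T_{2,k}\le\mathcal K_k-\mathcal K_{k+1}-c_0\mathcal R_k^2/\gamma_{2,k}.\tag{8}
$$
*Then the hypotheses of Proposition 1 hold.*

The proofs are given in Appendix C.

### B. Standard iPALM

Since $\gamma_{i,k}\ge\tau_{i,k}+\delta$ and $\gamma_{1,k}\le\gamma_{2,k}$, iPALM satisfies
$$
T_{1,k}+T_{2,k}\le(1-\mu/\gamma_{2,k})\|D^k\|^2-\|D^{k+1}\|^2-\delta\|E^k\|^2/\gamma_{2,k}.
$$
Thus (8) holds with $\mathcal K_k=\|D^k\|^2$ for every $C\ge1$. The difficulty is that a removed column can return, so the last term of (5) could appear infinitely often.

**Proposition 3 (Finitely Many Support Changes).** *If $C\ge64$ and $\gamma_{2,-1}\ge64\|X\|_2$ in (7), then the supports of iPALM stabilize.*

The proof is given in Appendix D.

### C. Scale-Balanced iPALM

For S-iPALM the supports always stabilize, and the difficulty is (8). Lemma 3 supplies a suitable energy.

**Proposition 4.** *If $C\ge4$ in (7), then S-iPALM satisfies (8) for all large $k$, with*
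$$
\mathcal K_k=\|D^k\|^2-S_k,\qquad S_k=\tfrac34\sum_{j:\,Z_j^k\ne0}\sigma(Z_j^k,Z_j^{k-1})^2\le\tfrac34\|D^k\|^2 .
$$

The proof is given in Appendix B.

### D. Main Result

Proposition 3 for iPALM, and Lemma 2 with Proposition 4 for S-iPALM, verify the hypotheses of Proposition 2(ii). Proposition 1 then gives the following theorem.

**Theorem 1 (Global Convergence for Arbitrary Inertia).** *Let $\lambda,\mu,\delta>0$, let the starting points be nonnegative, and let $\beta_k\in[0,1]$ be arbitrary. Run either*

- *S-iPALM with (7) and $C\ge4$, or*
- *iPALM with (7), $C\ge64$ and $\gamma_{2,-1}\ge64\|X\|_2$.*

*Then the step parameters are bounded, and the column supports of $U^k$ and $V^k$ are eventually equal and constant. The sequence $\{Z^k\}$ has finite length and converges to a P-stationary, hence critical, point of $\Psi$, at the rates in Proposition 1(iii).*

**Remark 1.** The algorithms of [1] allow any $\gamma_{i,k}\in\tau_{i,k}+[\alpha_1,\alpha_2]$ with $0<\alpha_1\le\alpha_2$. By Theorem 1, rule (7) is such a choice, with $\alpha_1=\delta$ and $\alpha_2=\lim_k\gamma_{1,k}$.

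**Remark 2 (Adaptive Multiplier).** The conclusions also hold if one starts with $C=1$ and proceeds as follows.

- For iPALM, double $C$ after each iteration in which a zero column becomes nonzero. Stop at $C=64$, and at that moment raise the running maximum to at least $64\|X\|_2$.
- For S-iPALM, double $C$ after each iteration $k\ge2$ at which (8) fails for the energy of Proposition 4. Stop at $C=4$.

If the cap is reached, Theorem 1 applies from that iteration on. Otherwise $C$ is eventually constant, the supports stabilize and (8) eventually holds, so Proposition 2(ii) applies.

## V. The Original Step Rule

Theorem 1 does not extend to iPALM with the rule $\gamma_{i,k}=\tau_{i,k}+\delta$.

**Theorem 2 (Nonconvergence).** *Let $\beta_k\in[0,1]$ converge to $\beta\in(0,1]$, and let $0<\delta\le\beta^2/6000$. There exist a diagonal $X\in\mathbb R_+^{3\times3}$, parameters $r,\lambda,\mu$, and $Z^{-1}=Z^0\ge0$ such that iPALM with $\gamma_{i,k}=\tau_{i,k}+\delta$ has these properties:*

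*(i) $\operatorname{rank}(U^k(V^k)^\top)$ eventually repeats the pattern $1,2,1$;*

*(ii) the iterates are bounded, and none of their cluster points is critical.*

*If $\beta_k\equiv\beta$, one can take $r=4$ and $\bar\tau\le3$.*

The proof is given in Appendix E.

**Remark 3.** The case $\beta=1$ includes Nesterov's weights. For $\beta_k\equiv\beta$ and $\delta=\beta^2/6000$, the inertia is less than $200$ times the right side of (2). Hence the order $\sqrt{\delta/\bar\tau}$ in (2) cannot be improved for this step rule.

For S-iPALM, the factor $\sqrt\delta$ is not needed.

**Proposition 5.** *Run S-iPALM with any $\gamma_{i,k}\in\tau_{i,k}+[\alpha_1,\alpha_2]$, and assume $\bar\tau<\infty$ as in [1]. The conclusions of Proposition 1 hold whenever*
$$
6\limsup_k\beta_k^2<\frac{\liminf_k\min_i\gamma_{i,k}}{\limsup_k\max_i\gamma_{i,k}}.\tag{9}
$$

The proof is given in Appendix C. The condition on S-iPALM in [1] implies $6\sup_k\beta_k^2<\alpha_1/(\bar\tau+\alpha_2)$, which implies (9).

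## VI. Conclusions

With the monotone rule (7), iPALM and S-iPALM converge for every inertial sequence in $[0,1]$, without restarts or a boundedness assumption. With $\gamma=\tau+\delta$, the small-inertia condition for iPALM is necessary up to a constant factor.

We do not claim that the multipliers $4$ and $64$ are optimal. The examples in Theorem 2 have $\mu>\delta$, so they do not cover the particular values $\mu=10^{-8}$, $\delta=10^{-6}$ used in [1]. It remains open whether S-iPALM always converges with $\gamma=\tau+\delta$ and Nesterov's weights.

## Appendix A: Proof of the One-Step Estimate

*Proof of Lemma 1.* Drop the indices of the $U$ update. Put $h=F(\cdot,V)$, $\hat D=\hat U-U=E+\beta D$, and $\|M\|_A^2=\|MV^\top\|^2+\mu\|M\|^2\le\tau\|M\|^2$. Expanding the quadratic $h$ at $\widetilde U$ gives
$$
h(\hat U)-h(U)=\langle\nabla h(\widetilde U),\hat D\rangle+\tfrac12\|E\|_A^2-\tfrac12\beta^2\|D\|_A^2 .
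$$
Here $\nabla h(\widetilde U)=\gamma(\hat U-P)-\gamma E$, and $-2\langle E,\hat D\rangle=\beta^2\|D\|^2-\|\hat D\|^2-\|E\|^2$.

If $\hat U_j\ne0$, then $\hat U_j$ is the projection of $P_j$ onto the orthant, so $\langle\hat U_j-P_j,\hat D_j\rangle\le0$. If $\hat U_j=0$, this inner product equals $\langle P_j,U_j\rangle\le t\|U_j\|$. This proves (5). The $V$ block is the same, using $F(Z^{k+1})\le F(\hat Z^{k+1})$.

Finally, $-\|\hat D\|^2-\|E\|^2\le T\le\|D\|^2$ in each block, which gives the last claim. ∎

## Appendix B: Proofs of the Scale-Balancing Bounds

*Proof of Lemma 2.* For $k\ge1$ every pair $Z_j^k$ is balanced. If $Z_j^k=0$, then $\widetilde U_j^k\le0$ and $P_j^k=(1-\mu/\gamma_{1,k})\widetilde U_j^k\le0$. Hence $\hat U_j^{k+1}=0$, and in the same way $\hat V_j^{k+1}=0$. Zero pairs therefore stay zero, and the supports stabilize.

Balancing moves a pair with column norms $a,b>0$ by at most $|a-\sqrt{ab}|+|b-\sqrt{ab}|=|a-b|$. Since $Z_j^k$ is balanced, $|a-b|\le\sqrt2\|\hat Z_j^{k+1}-Z_j^k\|$. Sum the squares over $j$ and apply the triangle inequality. ∎

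*Proof of Lemma 3.* Write $z=(u,v)$, $\hat z=(\hat u,\hat v)$, $z^+=(u^+,v^+)$, and put
$$
x=\|\hat u-2u\|,\qquad y=\|\hat v-2v\|.
$$

**Step 1: The second difference.** Decompose $\hat z-2z+z^-=\alpha z^-+f$ with $f\perp z^-$. Since $\langle\hat z,z^-\rangle\ge0$, we have $|\alpha|\|z^-\|\ge\sigma(z,z^-)$. Since $\hat z-2z=(\alpha-1)z^-+f$ and $z^-$ is balanced, $|x-y|\le\sqrt2\|f\|$. Hence
$$
\|\hat z-2z+z^-\|^2-\sigma(z,z^-)^2\ge\tfrac12(x-y)^2 .
$$

Let $G$ be the left side of (6). Put $\rho=\|u\|$, $\Pi=\langle z^+,z\rangle$ and $\omega=[\rho-\Pi/\rho]_+$, so that $\sigma(z^+,z)^2=2\omega^2$. It remains to prove
$$
G-\tfrac38(x-y)^2\le\tfrac32\omega^2.\tag{10}
$$
Put $a=\|\hat u\|$, $b=\|\hat v\|$ and $s=\sqrt{ab}$. If $a=b$, then $G=0$. By symmetry we may assume $a>b$.

**Step 2: Removing the cross term.** Define
$$
e=\frac{2s}{a+b},\qquad \xi=1-e\in(0,1),\qquad \nu=\frac{4\xi}{3+8\xi},
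$$
$$
\ell_1=\frac{(a-b)/2+b\nu}{a+b},\qquad \ell_2=\frac{(a-b)/2-a\nu}{a+b}.
$$
Then $\ell_1>0$, $\ell_1-\ell_2=\nu$, and
$$
\ell_1\ell_2\le\tfrac14(1-e^2)(1-2\nu)\le\tfrac12\xi(1-2\nu)=\tfrac38\nu .
$$
The quadratic form $\frac38(x-y)^2+\ell_1x^2-\ell_2y^2$ has determinant $\frac38\nu-\ell_1\ell_2\ge0$ and a positive first diagonal entry. It is therefore nonnegative, and the left side of (10) is at most $Q:=G+\ell_1x^2-\ell_2y^2$.

With $\Pi_1=\langle u^+,u\rangle$ and $\Pi_2=\langle v^+,v\rangle$, we have
$$
G=-(a-b)^2+2(a/s-1)\Pi_1+2(b/s-1)\Pi_2,
$$
$$
x^2=a^2+4\rho^2-4(a/s)\Pi_1,\qquad y^2=b^2+4\rho^2-4(b/s)\Pi_2 .
$$
In $Q$, both $\Pi_1$ and $\Pi_2$ have coefficient $2e(1-\nu)-2$. Also $\ell_1a^2-\ell_2b^2=\frac12(a-b)^2+\nu s^2$ and $(a-b)^2=4s^2(e^{-2}-1)$. Thus
$$
Q=\big(\nu-2(e^{-2}-1)\big)s^2+4\nu\rho^2-2(\xi+e\nu)\Pi .
$$

**Step 3: A quadratic form in two variables.** The coefficient of $s^2$ is negative, since $e^{-2}-1\ge2\xi$ and $\nu\le4\xi/3$. Let $q=\rho-\omega=\min\{\rho,\Pi/\rho\}$. From $0\le\Pi\le2s\rho$ we get $s\ge q/2\ge0$, and also $\Pi\ge\rho q$. Substituting these bounds and $\rho=q+\omega$ gives
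$$
Q-\tfrac32\omega^2\le-A_1q^2+2A_2q\omega-A_3\omega^2,
$$
where
$$
\begin{aligned}
A_1&=\tfrac12(e^{-2}-1)+2\xi-\nu(\tfrac94+2\xi)=\xi^2\Big(\frac{16}{3+8\xi}+\frac{3-2\xi}{2e^2}\Big),\\
A_2&=\nu(3+\xi)-\xi=\frac{\xi(9-4\xi)}{3+8\xi},\\
A_3&=\tfrac32-4\nu=\frac{9-8\xi}{2(3+8\xi)}.
\end{aligned}
$$
Both $A_1$ and $A_3$ are positive. Using $(3-2\xi)(3+8\xi)\ge9$ and $9-8\xi\ge9e^2$, we obtain
$$
\frac{(3+8\xi)^2}{\xi^2}(A_1A_3-A_2^2)\ge8(9-8\xi)+\frac{81}4-(9-4\xi)^2=\frac{45}4+8\xi-16\xi^2>0 .
$$
Hence $Q\le\frac32\omega^2$, which proves (10). ∎

*Proof of Proposition 4.* Take $k$ so large that the supports are fixed from iteration $k-1$ on. Write $\beta=\beta_k$, $\hat D=\hat Z^{k+1}-Z^k$ and $G=\|D^{k+1}\|^2-\|\hat D\|^2$. Sum (6) over the nonzero pairs, first with $z^-=Z_j^{k-1}$ and then with $z^-=z=Z_j^k$. This gives
$$
G\le\tfrac34\|\hat D-D^k\|^2-S_k+S_{k+1},\qquad G\le\tfrac34\|\hat D\|^2+S_{k+1}.
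$$
Combine these with weights $\beta$ and $1-\beta$. We have the identity
$$
\beta\|\hat D-D^k\|^2+(1-\beta)\|\hat D\|^2=\|E^k\|^2+\beta(1-\beta)\|D^k\|^2 .
$$
Together with $(1-\beta)S_k\le\frac34(1-\beta)\|D^k\|^2$, it yields
$$
G\le\tfrac34\|E^k\|^2+\tfrac34(1-\beta^2)\|D^k\|^2-S_k+S_{k+1}.
$$
Since $1-\tau_{i,k}/\gamma_{i,k}\ge\frac34+\delta/(4\gamma_{2,k})$, it follows that
$$
T_{1,k}+T_{2,k}\le\mathcal K_k-\mathcal K_{k+1}-\frac{1-\beta^2}4\|D^k\|^2-\frac{\frac\delta4\|E^k\|^2+\mu\beta^2\|D^k\|^2}{\gamma_{2,k}} .
$$
Finally, $\mu/\gamma_{2,k}\le1/4$ gives (8). ∎

## Appendix C: Proofs of the Convergence Criteria

*Proof of Proposition 1.* Below, $k$ is large and $c$ denotes positive constants that may change from line to line.

Since the $\tau_{i,k}$ are bounded, so are $V^k$ and $\hat U^k$. Then $U^k$ is bounded, because $U^k=\hat U^k$ or $\|U^k\|=\|V^k\|$. The sequence $H_k\ge0$ decreases to a limit $H_\infty$, so $\mathcal R_k\to0$. By Lemma 2, or directly for iPALM, $\|D^{k+1}\|\le c\mathcal R_k$. Hence $\hat Z^k-Z^k\to0$ and $F(\hat Z^k)\to H_\infty$.

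The nonzero columns of $\hat Z^k$ have norm at least $\inf t_{i,k}>0$. Thus $\Psi-F$ takes one value at all late $\hat Z^k$ and at all cluster points. On nonzero columns, $-\nabla_UF(\widetilde U^k,V^k)-\gamma_{1,k}E_U^k$ is normal to the orthant at $\hat U^{k+1}$, and similarly for $V$. Local Lipschitz continuity of $\nabla F$ therefore gives
$$
\operatorname{dist}(0,\partial\Psi(\hat Z^{k+1}))\le c\mathcal R_k .
$$

Put $h_k=H_k-H_\infty$. Applying (4) uniformly near the cluster set, we get
$$
h_{k+1}\le F(\hat Z^{k+1})-H_\infty+b\|D^{k+1}\|^2\le c\mathcal R_k^{1/\theta}.\tag{11}
$$
If some $h_k$ is zero, the sequence is eventually constant. Otherwise, concavity and (11) give
$$
h_k^{1-\theta}-h_{k+1}^{1-\theta}\ge(1-\theta)a\mathcal R_k^2/h_k^\theta\ge c\mathcal R_k^2/\mathcal R_{k-1}.
$$
Therefore $2\mathcal R_k\le\mathcal R_{k-1}+c(h_k^{1-\theta}-h_{k+1}^{1-\theta})$. Summing, and using $a\mathcal R_k^2\le h_k$, we obtain
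$$
\sum_{l>k}\mathcal R_l\le\mathcal R_k+ch_{k+1}^{1-\theta}\le ch_k^{1-\theta}.\tag{12}
$$
This proves finite length.

Passing to the limit in (3) and its $V$ counterpart, along a subsequence on which the step parameters converge, proves P-stationarity. Part (ii) follows because nonzero columns stay away from zero and critical points are balanced.

The cluster set is now $\{Z^*\}$, so (11) holds with any exponent $\theta$ at $Z^*$. It gives $h_{k+1}^{2\theta}\le c(h_k-h_{k+1})$. This standard recursion implies geometric decay if $\theta=1/2$, and $h_k=O(k^{-1/(2\theta-1)})$ otherwise [12]. Now (12) gives (iii). ∎

*Proof of Proposition 2.* (i) Number the block updates consecutively by $l=0,1,\dots$. Let $\gamma_l$ and $\tau_l$ be their parameters, and let $F_l$ be the value of $F$ just before update $l$. Summation by parts gives
$$
\sum_{l=0}^L\frac{F_{l+1}-F_l}{\gamma_l}=\frac{F_{L+1}}{\gamma_L}-\frac{F_0}{\gamma_0}+\sum_{l=1}^LF_l\Big(\frac1{\gamma_{l-1}}-\frac1{\gamma_l}\Big).
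$$
The last series has nonnegative terms, so the hypothesis makes it convergent.

Suppose that $\gamma_l\to\infty$. If $l$ is large and $\gamma_l>\gamma_{l-1}$, then $\gamma_l=C\tau_l+\delta$, and so
$$
F_l\ge\frac\mu2(\tau_l-\mu)\ge\frac{\mu\gamma_l}{4C}.
$$
Each late term of the series is thus at least $\frac\mu{4C}\log(\gamma_l/\gamma_{l-1})$. The series then diverges, a contradiction.

(ii) By (5) and (8), part (i) applies, so $\gamma_l\uparrow\gamma_\infty<\infty$. For large $k$, Lemma 1 and (8) give
$$
\begin{aligned}
2[F(Z^{k+1})-F(Z^k)]&\le\gamma_\infty(T_{1,k}+T_{2,k})+3(\gamma_\infty-\gamma_{1,k})\mathcal R_k^2\\
&\le\gamma_\infty(\mathcal K_k-\mathcal K_{k+1})-\tfrac12c_0\mathcal R_k^2 .
\end{aligned}
$$
Take $H_k=F(Z^k)+\frac12\gamma_\infty\mathcal K_k$. ∎

*Proof of Proposition 5.* By (9), there are eventual bounds $\underline\gamma\le\gamma_{i,k}\le\bar\gamma$ and $\beta_k\le\bar\beta$ with $6\bar\beta^2\bar\gamma<\underline\gamma$. Since $(1+\sqrt2)^2<6$, Lemmas 1 and 2 give, for large $k$,
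$$
2[F(Z^{k+1})-F(Z^k)]\le\bar\beta^2\bar\gamma\|D^k\|^2-\tfrac16\underline\gamma\|D^{k+1}\|^2-\alpha_1\|E^k\|^2 .
$$
Apply Proposition 1 with $H_k=F(Z^k)+\frac1{12}\underline\gamma\|D^k\|^2$. ∎

## Appendix D: Proof of Support Stabilization for iPALM

*Proof of Proposition 3.* Define $\Theta^k\ge0$ entrywise by $(\Theta^k)^2=(E^k)^2+(1-\beta_k^2)(D^k)^2$. Then, entrywise,
$$
|E^k|\le\Theta^k,\qquad |Z^{k+1}-2Z^k+Z^{k-1}|=|E^k-(1-\beta_k)D^k|\le\sqrt2\,\Theta^k.\tag{13}
$$
Fix $K$ and put
$$
N_1^2=\sum_{k=0}^K\|\Theta^k\|^2,\qquad
N_2^2=\sum_{k=0}^K\beta_k^2\Big(\frac{\|D_U^k(V^k)^\top\|^2}{\gamma_{1,k}}+\frac{\|D_V^k(U^{k+1})^\top\|^2}{\gamma_{2,k}}\Big).
$$
Let $\Sigma$ be the total of the last terms of (5), over both blocks and all $k\le K$. Since $\tau_{i,k}\le\gamma_{i,k}/64$, summing Lemma 1 gives
$$
\sum_{k=0}^K(\Delta_{1,k}+\Delta_{2,k})\le\|D^0\|^2-\|D^{K+1}\|^2-\tfrac{63}{64}N_1^2-N_2^2+\Sigma.\tag{14}
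$$
We will bound $\Sigma$ by the negative terms.

**Step 1: Second differences of the gradient.** Put $Y^k=X-U^{k+1}(V^k)^\top$, $A^k=(V^k)^\top V^k+\mu I$, and
$$
G^k=-\nabla_UF(\widetilde U^k,V^k)=Y^kV^k-\mu U^{k+1}+E_U^kA^k .
$$
For $1\le k\le K-1$, let $B_U^k=(G^{k+1}-2G^k+G^{k-1})/\gamma_{1,k+1}$. The second difference of $Y^kV^k$ equals
$$
Y^k(V^{k+1}-2V^k+V^{k-1})+(Y^{k+1}-Y^k)V^{k+1}-(Y^k-Y^{k-1})V^{k-1},
$$
where $Y^{k+1}-Y^k=-D_U^{k+2}(V^{k+1})^\top-U^{k+1}(D_V^{k+1})^\top$. Set
$$
y_{1,k}=\frac{\|D_U^{k+1}(V^k)^\top\|}{\sqrt{\gamma_{1,k}}},\qquad y_{2,k}=\frac{\|D_V^{k+1}(U^{k+1})^\top\|}{\sqrt{\gamma_{2,k}}}.
$$

By (7) and the bound on $\gamma_{2,-1}$, we have $\|Y^k\|_2\le2\gamma_{1,k+1}/64$. For $l\le k+1$ we also have $\|V^l\|_2\le\sqrt{\gamma_{1,k+1}}/8$ and $\mu\le\|A^l\|_2\le\gamma_{1,k+1}/64$. With (13), these give
$$
\begin{aligned}
\|B_U^k\|\le{}&\tfrac18(y_{1,k+1}+y_{2,k}+y_{1,k}+y_{2,k-1})\\
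&+\tfrac1{64}\big(2\sqrt2\|\Theta_V^k\|+(\sqrt2+1)\|\Theta_U^{k+1}\|+2\|\Theta_U^k\|+\|\Theta_U^{k-1}\|\big).
\end{aligned}
$$
Define $B_V^k$ in the same way from $-\nabla_VF(U^{k+1},\widetilde V^k)$ and $\gamma_{2,k+1}$. It satisfies the same bound with every term advanced by one block update.

Since $D^{k+1}=\beta_kD^k+E^k$, the vector of all $y_{i,k}$ with $k\le K$ has norm at most $N_2+N_1/8$. Minkowski's inequality over the sequence of block updates now yields
$$
\begin{aligned}
\sum_{k=1}^{K-1}\big(\|B_U^k\|^2+\|B_V^k\|^2\big)&\le\Big(\frac{N_2}2+\frac{8+3\sqrt2}{64}N_1\Big)^2\\
&\le\Big(\frac{N_2}2+\frac{N_1}5\Big)^2\le N_2^2+\frac4{75}N_1^2 .
\end{aligned}\tag{15}
$$

**Step 2: Dissipation assigned to a removal.** Fix a column of $U$; columns of $V$ are treated in the same way. Write $u^k,e^k,\vartheta^k,g^k,b^k$ for this column of $U^k,E_U^k,\Theta_U^k,G^k,B_U^k$, and abbreviate $\gamma_k=\gamma_{1,k}$, $t_k=t_{1,k}$. A removal at step $l\le K$ means $u^l\ne0=u^{l+1}$. It contributes $2t_l\|u^l\|$ to $\Sigma$.

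Let $i\in[0,l)$ be the last index with $u^i=0$, and assign to the removal the amount
$$
L=\|u^{i+1}\|^2+\sum_{k=i+1}^l\|\vartheta^k\|^2+\|u^l\|^2 .
$$
If there is no such $i$, assign $L=\|u^l\|^2$.

Whenever $u^k=0$, nonnegativity gives
$$
\|\vartheta^k\|^2=\|u^{k+1}+\beta_ku^{k-1}\|^2+(1-\beta_k^2)\|u^{k-1}\|^2\ge\|u^{k+1}\|^2+\|u^{k-1}\|^2.\tag{16}
$$
We charge the first term of $L$ to $\vartheta^i$. We charge the last term to $\vartheta^{l+1}$, or to $D^{K+1}$ if $l=K$. The middle terms have $u^k\neq0$ and belong to only one removal. Thus, over all removals in both blocks,
$$
\sum L\le N_1^2+\|D^{K+1}\|^2.\tag{17}
$$

**Step 3: A lower bound after a column returns.** Suppose that $i$ exists, so that $\|u^{i+1}\|\ge t_i$. Put $b=b^{i+1}$ if $l\ge i+2$, and $b=0$ otherwise. We claim that
$$
\sum_{k=i+1}^l\|\vartheta^k\|^2+\|b\|^2\ge\frac{t_l^4}{6t_i^2}.\tag{18}
$$
If $l=i+1$, then (13) gives $2u^{i+1}\le\sqrt2\vartheta^{i+1}$, and (18) follows from $t_l\le t_i$.

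If $l\ge i+2$, we show entrywise that
$$
\frac{\gamma_i}{\gamma_{i+2}}u^{i+1}\le2\vartheta^{i+1}+\vartheta^{i+2}+|b|.\tag{19}
$$
Consider an entry at which $u^{i+1}>0$.

- If $u^{i+3}=0$ at this entry, then
$$
-3u^{i+1}=2(u^{i+2}-2u^{i+1}+u^i)+(u^{i+3}-2u^{i+2}+u^{i+1}),
$$
and (13) implies (19).

- Otherwise (3) gives $g^{i+2}=\gamma_{i+2}e^{i+2}$ at this entry. The column $u^{i+2}$ is retained, so $g^{i+1}\le\gamma_{i+1}e^{i+1}$. The extrapolated value at step $i$ is nonpositive, so $\gamma_iu^{i+1}\le g^i$. Now (19) follows from $g^i=\gamma_{i+2}b+2g^{i+1}-g^{i+2}$.

We have $\gamma_it_i/\gamma_{i+2}=t_{i+2}^2/t_i\ge t_l^2/t_i$. Applying the Cauchy–Schwarz inequality to (19) therefore proves (18).

**Step 4: Summation.** Since $t_i\ge t_l$, we have $t_i^2+t_l^4/(6t_i^2)\ge\frac76t_l^2$. By (18),
$$
L+\|b\|^2\ge\tfrac76t_l^2+\|u^l\|^2\ge2\sqrt{7/6}\;t_l\|u^l\|\ge\tfrac{14}{13}\cdot2t_l\|u^l\| .
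$$
Distinct removals use distinct vectors $b^{i+1}$. At most $2r$ removals have no index $i$, and each of them satisfies $2t_l\|u^l\|\le2t_{1,0}^2+L/2$. Hence (15) and (17) give
$$
\Sigma\le4rt_{1,0}^2+\tfrac{13}{14}\Big(\tfrac{79}{75}N_1^2+N_2^2+\|D^{K+1}\|^2\Big).
$$
Since $\frac{13}{14}\cdot\frac{79}{75}<0.98<\frac{63}{64}-\frac1{250}$, inequality (14) becomes
$$
\sum_{k=0}^K(\Delta_{1,k}+\Delta_{2,k})+\frac{N_1^2}{250}\le\|D^0\|^2+4rt_{1,0}^2 .
$$

This holds for every $K$, so Proposition 2(i) gives $\gamma_\infty<\infty$. The summation by parts in its proof also bounds the sum on the left below by $-2F(Z^0)/\gamma_{1,0}$. Thus $\sum_k\|\Theta^k\|^2<\infty$.

By (16), each return of a zero column contributes at least $2\lambda/\gamma_\infty$ to this series. There are therefore finitely many returns, and hence finitely many removals. ∎

## Appendix E: Proof of the Nonconvergence Theorem

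*Proof of Theorem 2.* **Step 1: The instance.** Put
$$
\eta=\frac{\beta^2}{200},\quad w=1+\frac\beta2,\quad \mu=\frac{(1+\delta)\beta}{2w},\quad \varepsilon=\mu+\delta,\quad x=w+\frac\varepsilon w .
$$
Then $\delta\le\eta/30$, $\beta/3\le\varepsilon\le0.34$, and $(1+\varepsilon)w=(1+\delta)(1+\beta)$. Since $\varepsilon/(1+\varepsilon)\ge\beta/4$ and $1-w^{-2}\ge\beta/2$,
$$
\frac{x^2}{(1+\varepsilon)(w^2+\varepsilon)}=1-\frac{\varepsilon(1-w^{-2})}{1+\varepsilon}\le1-\frac{\beta^2}8<1-20\eta\le\frac{(1-\eta)^4}{(1+8\eta)^2}.
$$
We can therefore choose $\lambda$ with
$$
\frac{x^2(1+8\eta)^2}{1+\varepsilon}<6\lambda<(w^2+\varepsilon)(1-\eta)^4.\tag{20}
$$

Let $X=\operatorname{diag}(1+\mu,x,0)$, and let $\mathbf e_i$ be the coordinate vectors. Use one column pair $(\mathbf e_1,\mathbf e_1)$ and three identical pairs $(u\mathbf e_2,v\mathbf e_2)/\sqrt3$, starting from $(u,v)=(0,w)$. The iteration preserves this form. The first pair has zero gradient and is retained, because $\gamma>1>2\lambda$.

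Consider an update of $u$ or $v$ with extrapolated value $\tilde p$, while the other scalar equals $y$. It computes
$$
\gamma=\max\{1,y^2\}+\varepsilon,\qquad p=\frac{(\gamma-y^2-\mu)\tilde p+xy}\gamma .
$$
It returns $p$ if $p>0$ and $\gamma p^2>6\lambda$, and returns zero otherwise.

**Step 2: The cycle.** Suppose that $|\beta_k-\beta|\le\beta\eta/20$ from some iteration on. Consider the following state:

> (S) The scalar to be updated is $0$, its previous value lies in $[0,2]$, and the other scalar is $w\zeta$ with $|\zeta-1|\le\eta$.

We follow the next three block updates.

*The zero scalar returns.* Here $\gamma=w^2\zeta^2+\varepsilon\in[1,3]$ and $p=a:=(xw\zeta+\delta\tilde p)/\gamma$, with $|\tilde p|\le3\beta$. Direct calculation gives
$$
\frac{xw\zeta}\gamma-1=-\kappa(\zeta-1),\qquad 0\le\kappa=1-\frac{2\varepsilon+w^2\zeta(\zeta-1)}\gamma\le1-\frac\beta5 .
$$
Hence $|a-1|\le(1-\beta/5)\eta+3\beta\delta\le(1-\beta/10)\eta$. By (20), $\gamma a^2>6\lambda$, so $a$ is retained.

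*The other scalar is removed.* Now $\gamma\ge1+\varepsilon$, $0\le\gamma-a^2-\mu\le2\eta+\delta$, and $\tilde p\le2w\zeta\le3.1$. Thus $\gamma p\le x(1+\eta)+7\eta\le x(1+8\eta)$. By (20), the update returns zero.

*The first scalar moves by inertia.* Now $y=0$ and
$$
p=\frac{(1+\delta)(1+\beta_k)}{1+\varepsilon}\,a=w\zeta',\qquad \zeta'=\frac{1+\beta_k}{1+\beta}\,a .
$$
We have $|\zeta'-1|\le|a-1|+2|\beta_k-\beta|\le\eta$. Also $\gamma p^2\ge(w^2+\varepsilon)(1-\eta)^2>6\lambda$, so $p$ is retained.

State (S) now holds with $u$ and $v$ exchanged, and the cycle repeats forever. At the ends of successive iterations, $(u,v)$ has the forms $(a,0)$, $(w\zeta',a')$ and $(0,w\zeta'')$. This proves (i).

The iterates are bounded. Since $w(1-\eta)>1+\eta$, the difference $|u-v|$ stays bounded away from zero. No cluster point is balanced, which proves (ii). If $\beta_k\equiv\beta$, then (S) holds at the start, and the proof is complete with $r=4$ and $\bar\tau\le3$.

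**Step 3: Delaying the cycle.** For a general sequence, we add columns that postpone (S) until $\beta_k$ is close to $\beta$. For large $W$, let
$$
N_U=\lceil W^3/(2\lambda)\rceil,\qquad N_V=\lceil(1-\eta/3)W^4/(2\lambda)\rceil .
$$
Append $N_U$ pairs $(W\mathbf e_3/\sqrt{N_U},0)$ and $N_V$ pairs $(0,W\mathbf e_3/\sqrt{N_V})$. The third row and column of every residual vanish, so the zero columns of these pairs stay zero.

Until some support changes, the added $U$ columns are $s_k$ times their initial values. The added $V$ columns and $v$ are $z_k$ times their initial values. Here $s_{-1}=s_0=z_{-1}=z_0=1$ and, while $s_{k+1},z_k\ge1-\eta$,
$$
\begin{aligned}
s_{k+1}&=\Big(1-\frac\mu{W^2z_k^2+\varepsilon}\Big)\big(s_k+\beta_k(s_k-s_{k-1})\big),\\
z_{k+1}&=\Big(1-\frac\mu{W^2s_{k+1}^2+\varepsilon}\Big)\big(z_k+\beta_k(z_k-z_{k-1})\big).
\end{aligned}
$$

Suppose that both sequences are nonincreasing up to index $k$ and that $s_k,z_k\ge1-\eta/3$. For $W$ large, independently of $k$, we get $s_{k+1},z_{k+1}\ge1-\eta$. Each is also at most $1-\mu/(W^2+\varepsilon)$ times its predecessor.

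Both step parameters at iteration $k$ are then of order $W^2$. Hence $u$ stays zero, while $v$ and the added $U$ columns are retained. The added $V$ columns are retained exactly when
$$
(W^2s_{k+1}^2+\varepsilon)W^2z_{k+1}^2>2\lambda N_V.\tag{21}
$$
For large $W$, (21) implies $s_{k+1},z_{k+1}\ge1-\eta/3$, so the induction continues as long as (21) holds.

By the geometric decrease, (21) first fails at some finite iteration $K$. For each fixed $k$, we have $s_k,z_k\to1$ as $W\to\infty$, so $K\to\infty$. Choose $W$ so large that $|\beta_k-\beta|\le\beta\eta/20$ for all $k>K$.

At the next update $\gamma_{1,K+1}\le3$, and the added $U$ columns are removed because $3W^2<2\lambda N_U$. All added pairs are zero from then on. The same update starts from state (S) with $\zeta=z_{K+1}$, so Step 2 applies. ∎

## References

[1] Y. He and R. Gu, "Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization," arXiv:2607.24193, 2026.

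[2] T. Tao, Y. Qian, and S. Pan, "Column $\ell_{2,0}$-norm regularized factorization model of low-rank matrix recovery and its computation," *SIAM J. Optim.*, vol. 32, 2022.

[3] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, 2014.

[4] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[5] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, vol. 72, 2017.

[6] L. T. K. Hien, D. N. Phan, and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, vol. 24, 2023.

[7] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imaging Sci.*, vol. 6, 2013.

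[8] W. Yang, "An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization," arXiv:2608.05502, 2026.

[9] L. T. K. Hien, V. Leplat, and N. Gillis, "Block majorization minimization with extrapolation and application to $\beta$-NMF," arXiv:2401.06646, 2024.

[10] F. Wu, W. Bian, and X. Xue, "Smoothing fast iterative hard thresholding algorithm for $\ell_0$ regularized nonsmooth convex regression problem," arXiv:2104.13107, 2021.

[11] J. E. Cohen and V. Leplat, "Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models," *SIAM J. Math. Data Sci.*, vol. 7, 2025.

[12] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.
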